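# Smooth Label-Free Surrounding Control for Multiple Unmanned Surface Vessels from Every Safe Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-level surrounding controller is constructed for $N\ge3$ unlabeled vessels that know $N$, sense the target, and share a sense of rotation. The upper level is a smooth, memoryless, speed-limited protocol with pairwise interactions. Suppose that the desired regular polygon is collision-free and that perturbations are bounded by a constant below the speed limit. Then the protocol preserves prescribed safety distances. If the perturbations tend to zero, it drives the bearings to exactly equal spacing from *every* safe initial configuration. The mechanism is a potential all of whose critical points, saddles included, have equally spaced bearings. Without perturbations, almost every trajectory also reaches the prescribed radius. Under persistent perturbations, including unknown target motion, a large gain gives any prescribed angular accuracy outside a bounded set of times, whose total length is at most proportional to the initial potential. We also show that no continuous controller can replace this bound by a deadline. The lower level realizes the protocol on an underactuated vessel model with damped sway, up to an arbitrarily small position offset.

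**Index Terms**—Multi-agent systems, unmanned surface vessels, surrounding control, collision avoidance, global convergence.

## I. Introduction

Teams of unmanned surface vessels (USVs) are used to escort, monitor and contain other craft. In these missions the team must spread around a target from wherever it happens to be, without collisions. Ideally every vessel runs the same rule and none is assigned a slot.

Liu et al. [1] proposed a two-level architecture for this task, in which a kinematic protocol must tolerate the decaying error of a vessel controller. Their aim was to remove the special initial placement needed in [2]. Their first protocol drives the distance between the target and the team's convex hull to zero. A team that starts on a line through the target meets this criterion without leaving the line. Their second protocol repels bearings that differ by less than $2\pi/N$, and is undefined when two bearings coincide. They left collision avoidance and persistent disturbances open.

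Label-free fencing with collision avoidance was subsequently developed for stationary targets in [3] and for moving targets in [4]–[6]. The criteria used there concern the convex hull or the centroid, and do not require equal spacing. Prescribed spacing is obtained in [7]–[9] from a ring of neighbors; in [9], for example, each robot remembers its initial predecessor and successor. Communication-free designs use an initial ordering assumption [10] or switching [11]. Encirclement of an arbitrary slower evader is maintained in [12], provided that it holds initially.

Global convergence faces a topological obstacle. The collision-free configurations form a noncontractible space, so continuous feedback cannot globally stabilize a formation [13], [14]. One usual response is to accept saddle points and prove convergence from almost every state [15]. Another is to use hybrid feedback [16]. The first response does not suit the architecture of [1], because the lower level error can carry the state onto the exceptional set.

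The objective of this paper is to remove the exceptional set while keeping the feedback smooth and memoryless. Saddles cannot be avoided, but we show that they can all be placed at configurations that already surround the target with equal angles. Suppose that the desired polygon is safe and that the perturbations are bounded below the speed limit. We prove the following.

1. One protocol avoids all collisions and, under vanishing perturbations, equalizes the bearings from every safe configuration. In the unperturbed case it reaches the regular polygon from almost every one (Theorems 1 and 2).
2. With a large gain, the same protocol eventually maintains any prescribed angular accuracy against arbitrary persistent perturbations. The total time of violation is bounded uniformly on compact sets of initial configurations (Theorem 3).
3. No continuous controller has a uniform deadline. Moreover, a locally Lipschitz static protocol can neither globally stabilize the polygon nor achieve item 1 while being mirror symmetric (Theorem 4).
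4. These guarantees transfer to the underactuated model of [1], at a point arbitrarily close to each vessel (Theorem 5).

Each vessel knows $N$ and its position relative to the target. It uses only the vessels within a bearing difference of $3\pi/N$ or within a collision-avoidance range. It needs no label, common heading reference, or measurement of the target's velocity. We are not aware of an earlier continuous, memoryless, label-free protocol with property 1.

Moving all critical points of a function into a given open set is a classical device [17, Lemma 1.1]. It uses an unstructured diffeomorphism, which does not preserve pairwise interactions or their limited range. Retaining these features is the main difficulty here. A handed term appears earlier in the rotational component of [3]. The staircases below are sheared versions of the columns that index cells of planar configuration spaces [18], [19].

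## II. Modeling

Consider $N\ge3$ vessels with positions $x_i\in\mathbb R^2$, headings $\psi_i$, surge velocities $w_i$, sway velocities $v_i$ and yaw rates $r_i$. Let $S(\psi)$ be the rotation through $\psi$. We use the model of [1] with an added drift $\zeta_i(t)$:

$$
\begin{aligned}
\dot x_i&=S(\psi_i)[w_i,\ v_i]^{\mathsf T}+\zeta_i,\qquad \dot\psi_i=r_i,\\
\dot w_i&=k_1w_i+k_2v_ir_i+k_3\tau_{i,1},\\
\dot r_i&=k_4r_i+k_5\tau_{i,2},\\
\dot v_i&=k_6v_i+k_7w_ir_i .
\end{aligned}\tag{1}
$$

The inputs are $\tau_{i,1}$ and $\tau_{i,2}$. We assume $k_3k_5\ne0$ and $k_6<0$, as holds for the coefficients identified in [1]. The target follows a Lipschitz path $x_o(t)$.

The upper level acts on a reference point $z_i$ of each vessel, specified in Section V. With $y_i:=z_i-x_o$, its model is

$$
\dot y_i=u_i+e_i,\qquad \|u_i\|\le\bar u. \tag{2}
$$

The measurable perturbation $e_i$ collects the target velocity, the drift and any regulation error. All estimates below hold along each trajectory, so $e_i$ may be chosen by an adversary who observes the team.

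Let $(\rho_i,\theta_i)$ be the polar coordinates of $y_i$. Write $y_{ij}:=y_i-y_j$, and let $\theta_{ij}\in[-\pi,\pi)$ represent $\theta_i-\theta_j$. Then

$$
\|y_{ij}\|^2=(\rho_i-\rho_j)^2+4\rho_i\rho_j\sin^2(\theta_{ij}/2). \tag{3}
$$

## III. Problem Formulation and Controller Framework

Fix a desired radius $\rho_o$, a target clearance $\rho_c>0$ and a safety distance $d>0$. The set of *safe* configurations is

$$
X:=\{y\in\mathbb R^{2N}:\ \rho_i>\rho_c\text{ for all }i,\ \ \|y_{ij}\|>d\text{ for all }i\ne j\}.
$$

**Assumption 1.** $\rho_c<\rho_o$ and $d<2\rho_o\sin(\pi/N)$.

**Assumption 2.** There is $\nu<\bar u$ such that $\|e_i(t)\|\le\nu$ for all $i$ and $t$.

Assumption 1 says exactly that the regular polygon of radius $\rho_o$ is safe. The bound in Assumption 2 cannot be relaxed to $\nu=\bar u$. Indeed, for a unit vector $n$, the perturbation $e_i=-\bar u n$ keeps a team in the half-plane $n^{\mathsf T}y_i<0$ if it starts there.

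Put $\alpha:=2\pi/N$, and let $\Gamma(y)$ be the largest angle between cyclically consecutive bearings. The function $\Gamma$ is continuous and $\Gamma\ge\alpha$. We call $y$ *equiangular* if $\Gamma(y)=\alpha$, that is, if its bearings are equally spaced.

**Definition 1.** The target is *asymptotically equiangularly surrounded* if $\Gamma(y(t))\to\alpha$.

**Definition 2.** The target is *asymptotically equally surrounded* if, in addition, $\rho_i(t)\to\rho_o$ for all $i$.

Let $\mathcal R$ be the set of equiangular configurations with all radii equal to $\rho_o$.

**Remark 1.** If $y\in X$ and $\Gamma(y)<\pi$, every direction is within $\Gamma/2$ of a bearing. The convex hull then contains the disc of radius $\rho_c\cos(\Gamma/2)$ about the target. Thus Definition 1 implies surrounding in the sense of [1], with a positive margin.

The design has two steps.

(i) **Upper level collective protocol.** Find a smooth $u(y)$, equivariant under rotations and relabelings, that keeps (2) in $X$ and achieves Definition 1 for every $y(0)\in X$ and every vanishing perturbation satisfying Assumption 2.

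(ii) **Lower level vessel control.** Find $z_i$ close to $x_i$, and inputs $\tau_{i,1},\tau_{i,2}$, such that (1) realizes (2) with bounded velocities and inputs.

Sections IV and V solve these steps in turn.

## IV. Collective Control Design

### A. The Protocol

By Assumption 1, we can choose $\rho_*\in(\rho_c,\rho_o)$ and $\mu$ with $d<\mu<2\rho_*\sin(\pi/N)$. Then

$$
b_*:=\frac N\pi\arcsin\frac{\mu}{2\rho_*}<1 .
$$

Choose $a$, then $h>0$, and then $\delta>0$ such that

$$
\begin{gathered}
\max\{1/2,\,b_*\}<a<1,\qquad q_*:=\frac{b_*+\mu/h}{a}+\frac\mu h<1,\\
\delta<\min\Big\{\frac{1-a}{200N},\ 1-q_*,\ \frac{\rho_o-\rho_*}{h}\Big\}.
\end{gathered}\tag{4}
$$

In particular, $h>2\mu$ and $N\delta<1/400$. We use the scaled *bearings* and *heights*

$$
b_i:=\theta_i/\alpha\in\mathbb R/N\mathbb Z,\qquad s_i:=(\rho_i-\rho_o)/h,
$$

with $b_{ij}:=\theta_{ij}/\alpha$ and $s_{ij}:=s_i-s_j$.

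Fix $C^\infty$ functions with the following properties.

- $W$ on $(\rho_c,\infty)$ satisfies $W''>0$, $W(\rho_o)=W'(\rho_o)=0$, $W'<1$ and $W'(\rho_o-\delta h)\le-N$. It tends to $\infty$ at $\rho_c$. An example is $W'(\rho)=1-[(\rho_o-\rho_c)/(\rho-\rho_c)]^m$ with $m$ large.
- $B$ on $(d,\infty)$ is convex, vanishes on $[\mu,\infty)$ and tends to $\infty$ at $d$.
- $\phi$ is convex, vanishes on $(-\infty,0]$ and satisfies $0<\phi'\le1$ on $(0,\infty)$.
- $\sigma$ is odd, with $0\le\sigma'\le3$, $\sigma(s)=s$ on $[0,1-2\delta]$ and $\sigma(s)=1$ on $[1-\delta,\infty)$. Hence $|\sigma(s)-s|\le2\delta$ for $|s|\le1$.
- $P$ is even and vanishes outside $(-1,1)$. On $[0,1)$ it satisfies $P>0$, $-2\le P'\le0$ and $P(b)+P(b-1)=1$.

Take $\gamma\ge2N^2h/\phi'(\delta)$ and $f(t):=1/(1+t^2)$. Define

$$
\begin{gathered}
\xi(b,s):=b-\sigma(s),\qquad q(b,s):=\sqrt{\xi^2/a^2+s^2},\\
V(b,s):=\gamma\,\phi(-\ln q),\qquad Q(b,s):=P(b)f(b-s).
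\end{gathered}
$$

A subscript $ij$ on these functions means evaluation at $(b_{ij},s_{ij})$. The potential is

$$
E_0:=\sum_iW(\rho_i)+\sum_{i<j}\big[B(\|y_{ij}\|)+V_{ij}\big],\qquad
E:=E_0+\varepsilon\sum_{i<j}Q_{ij}, \tag{5}
$$

where $\varepsilon>0$ is small. For a gain $\kappa>0$, the protocol is

$$
u_i=-\bar u\,\frac{\kappa g_i}{\sqrt{1+\kappa^2\|g_i\|^2}},\qquad g_i:=\nabla_{y_i}E. \tag{6}
$$

Since $|\xi|+|s|\le\sqrt2\,q$, we have

$$
q\le1\ \Longrightarrow\ |s|\le1,\quad |b-s|\le a+2\delta,\quad |b|<3/2. \tag{7}
$$

Thus $V$ and $Q$ are supported in $|b|<3/2\le N/2$. Both are even in $(b,s)$. Consequently $E$ is smooth on $X$ and invariant under rotations and relabelings. Vessel $i$ uses vessel $j$ only if $|\theta_{ij}|<3\pi/N$ or $\|y_{ij}\|<\mu$. All terms of $E$ are nonnegative, and its sublevel sets are compact in $X$.

**Remark 2.** Under mirror-symmetric repulsion, a vessel can come to rest directly behind another, as seen from the target. The shear $\sigma$ moves that resting place sideways by exactly $2\pi/N$. A radial queue therefore becomes a staircase with the correct angular spacing. The weak term $Q$ slides different staircases apart until their bearings no longer overlap.

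### B. Critical Points of the Potential

Let $Z$ be the set of critical points of $E$, and let $Z_\eta$ be its open $\eta$-neighborhood. The main technical result is the following.

**Theorem 1.** *Under Assumption 1, there is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) Every $y\in Z$ is equiangular and satisfies $\rho_o-\delta h<\rho_i\le\rho_o+(N-1)h$.*

*(b) $Z$ is a finite union of rotation orbits, and $\inf_{X\setminus Z_\eta}\|\nabla E\|>0$ for every $\eta>0$.*

*(c) The zero set of $E$ is $\mathcal R$. At each point of $Z\setminus\mathcal R$, the Hessian of $E$ has a negative eigenvalue.*

The proof uses four lemmas. Each tests the gradient against a suitably chosen velocity. Call a pair $i,j$ a *link* if $q_{ij}<1$. Direct calculation gives

$$
\partial_bV_{ij}=-\lambda_{ij}\xi_{ij},\qquad
\lambda_{ij}:=\frac{\gamma\phi'(-\ln q_{ij})}{a^2q_{ij}^2}. \tag{8}
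$$

Here $\lambda_{ij}>0$ on links and $\lambda_{ij}=0$ otherwise.

**Lemma 1.** *There are a compact set $K\subset X$ and $c_0>0$ such that $\|\nabla E\|\ge c_0$ on $X\setminus K$ for all sufficiently small $\varepsilon\ge0$.*

*Proof.* The gradients of the $Q_{ij}$ are bounded on $X$. It therefore suffices to show that $\nabla E_0$ cannot tend to zero along a sequence that leaves every compact subset of $X$. Pass to a subsequence on which each $\rho_i$ is either bounded or tends to infinity. Since $|s|\le q$ and $|b|\le4q$, safety implies

$$
d<\|y_{ij}\|\le(h+4\alpha\rho_i)\,q_{ij}. \tag{9}
$$

Suppose first that all radii are bounded, and use the bounded velocity $\dot y=y$. The rates of the $V$ terms are bounded by (9). The rates $\rho_iW'(\rho_i)$ and $\|y_{ij}\|B'(\|y_{ij}\|)$ are bounded above. The smallest of them tends to $-\infty$, because the sequence approaches $\partial X$. Hence $\|\nabla E_0\|\to\infty$.

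Otherwise, let $I\ne\emptyset$ index the radii that tend to infinity. Eventually no term of $E_0$ couples $I$ to its complement. Divide $I$ into the connected components of the relation $\|y_{ij}\|<\mu$. Translate each component at unit speed in the outward radial direction of one of its members, and keep the other vessels fixed.

The $B$ terms have rate zero. Each component has diameter below $N\mu$, so $\dot\rho_i=1+O(\rho_i^{-2})$ and $\dot\theta_i=O(\rho_i^{-2})$ for $i\in I$. Linked vessels have radii within $h$ of each other, so (9) gives $\dot V_{ij}=O(1/\rho_i)$. Therefore $\liminf\dot E_0\ge W'(\rho_o+h)>0$, while the velocity has norm at most $\sqrt N$. ∎

A *staircase* is a sequence of distinct vessels $i_0,\dots,i_{m-1}$, with $m\ge1$, such that

$$
-\delta<s_{i_0}\le0,\qquad b_{i_li_{l-1}}=1,\qquad 1-\delta<s_{i_li_{l-1}}<1\quad(1\le l<m).
$$

We call $i_0$ its bottom and say that $i_l$ has *level* $l$. Note that

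$$
l-N\delta<s_{i_l}\le l. \tag{10}
$$

**Lemma 2.** *At a critical point of $E_0$, all distances $\|y_{ij}\|$ exceed $\mu$. The team splits into staircases, and the links are exactly the pairs of consecutive members of a staircase.*

*Proof. Step 1: a lower bound on the radii.* Use the velocity $\dot\rho_i=1$, $\dot\theta_i=0$ for all $i$. It fixes every $q_{ij}$ and, by (3), decreases no distance. Since $B'\le0$, criticality gives $\sum_iW'(\rho_i)\ge0$. As $W'<1$, each $W'(\rho_i)$ exceeds $-N$. Hence $s_i>-\delta$ and $\rho_i>\rho_*$.

If $\|y_{ij}\|\le\mu$, then (3) gives $|b_{ij}|\le b_*$ and $|s_{ij}|\le\mu/h<1/2$. Thus

$$
\|y_{ij}\|\le\mu\ \Longrightarrow\ q_{ij}\le q_*<1-\delta. \tag{11}
$$

*Step 2: cutting the circle.* The $N$ points $b_i-s_i$ lie on a circle of length $N$, so they leave an empty open arc of length at least one. Choose real representatives $\hat b_i$ of $b_i$ such that all $\hat b_i-s_i$ lie in an interval of length $N-1$. On a link, $|b_{ij}-s_{ij}|<1$ by (4) and (7). The number $b_{ij}-(\hat b_i-\hat b_j)$ is then a multiple of $N$ of modulus less than $N$. Hence

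$$
b_{ij}=\hat b_i-\hat b_j\quad\text{on every link.} \tag{12}
$$

*Step 3: links have almost full length.* Let $C$ be a component of the graph of links. For $i\in C$, put $\dot b_i=\hat b_i$ and $\dot s_i=s_i-\min_{j\in C}s_j$. Keep the other vessels fixed. Since $0\le\dot s_i<N$, the total rate of the $W$ terms is less than $N^2h$.

By (11), only links of $C$ contribute to the other terms. On these links, $\dot b_{ij}=b_{ij}$ and $\dot s_{ij}=s_{ij}$. Their distances do not decrease, by (3), so the $B$ terms do not increase. Moreover,

$$
q\dot q=q^2+\xi\,[\sigma(s)-s\sigma'(s)]/a^2 .
$$

The last term vanishes if $|s|\le1-2\delta$. Otherwise $|\xi|/a\le2\sqrt\delta$ and $|\sigma-s\sigma'|\le3$, so its modulus is at most $12\sqrt\delta<(1-2\delta)^2/2\le q^2/2$. Thus $\dot q/q\ge1/2$ in both cases, and

$$
0=\dot E_0<N^2h-\frac\gamma2\sum_{\text{links of }C}\phi'(-\ln q_{ij}).
$$

The choice of $\gamma$ gives $-\ln q_{ij}<\delta$ on every link. Together with (11), this yields

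$$
q_{ij}>1-\delta\quad\text{and}\quad\|y_{ij}\|>\mu\quad\text{for all }i\ne j. \tag{13}
$$

*Step 4: every link has $\xi_{ij}=0$.* By (8) and (13), the bearing equations are

$$
\sum_j\lambda_{ij}\xi_{ij}=0\quad\text{for each }i.
$$

Draw an arrow from $i$ to $j$ on each link with $\xi_{ji}>0$. Since $\xi_{ij}=-\xi_{ji}$, a vessel with an incoming arrow also has an outgoing one. If any arrow exists, there is therefore a simple directed cycle of length at least three.

Around this cycle the height differences sum to zero, and so do the bearing differences, by (12). The positive numbers $\xi_{ji}$ thus have sum $\sum[s_{ji}-\sigma(s_{ji})]\le2N\delta$. By (13), each link of the cycle satisfies

$$
1-5N\delta<|s_{ij}|<1,\qquad |b_{ij}-s_{ij}|\le3N\delta .
$$

Let $i$ be a highest vessel on the cycle, and let $j\ne l$ be its neighbors there. Both $s_{ij}$ and $s_{il}$ lie in $(1-5N\delta,1)$. Hence $|s_{jl}|<5N\delta$ and $|b_{jl}-s_{jl}|\le6N\delta$. This gives $q_{jl}\le17N\delta$, contrary to (13). So there are no arrows.

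*Step 5: the components.* On each link we now have $|s_{ij}|=q_{ij}\in(1-\delta,1)$, and therefore $b_{ij}=\sigma(s_{ij})=\operatorname{sign}s_{ij}$. If a vessel were linked to two higher vessels $j,l$, or to two lower ones, then $b_{jl}=0$ and $|s_{jl}|<\delta$. This contradicts (13). Each component is thus a path of increasing heights.

Raising its bottom $i_0$ does not decrease the $V$ terms. Criticality then gives $W'(\rho_{i_0})\le0$, so $s_{i_0}\le0$. With Step 1, the component is a staircase. ∎

In the next two lemmas, $\varepsilon_n>0$ tends to zero, $y^n$ is a critical point of $E$ for $\varepsilon=\varepsilon_n$, and $y^n\to y^*\in X$. Then $y^*$ is critical for $E_0$, and Lemma 2 applies to it.

**Lemma 3.** *The limit $y^*$ is equiangular.*

*Proof.* Suppose not. Then the bearings of $y^*$ have real representatives $\hat b_i$ in an interval of length $L<N-1$. Consecutive members of a staircase have representatives that differ by exactly one. Let $\beta_A$ be the representative of the bottom of a staircase $A$. By (10),

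$$
\beta_A\le\hat b_i-s_i<\beta_A+N\delta\qquad(i\in A). \tag{14}
$$

If $|b_{ij}|\le1$ or $q_{ij}\le1$ at $y^*$, then $b_{ij}=\hat b_i-\hat b_j$. Indeed, the difference is a multiple of $N$. Its modulus is at most $L+1<N$ in the first case. In the second case it is at most $L+N\delta+a+2\delta<N$, by (4), (7) and (14).

The bottoms of two different staircases satisfy $q_{ij}\ge1$ and $|s_{ij}|<\delta$, so $|b_{ij}|>2/5$. We always name two staircases $A,A'$ so that

$$
D:=\beta_{A'}-\beta_A>2/5 .
$$

At $y^n$, rotate each staircase $A$ of $y^*$ rigidly at rate $\beta_A$. That is, put $\dot b_i=\beta_A$ and $\dot s_i=0$ for $i\in A$. The $W$ terms and all terms within a staircase are unchanged. The $B$ terms vanish near $y^*$.

Suppose that $i\in A'$, $j\in A$ and $q_{ij}\le1$ at $y^*$. Then $\xi_{ij}\ge D-N\delta-2\delta>0$ there, so $\xi_{ij}>0$ at $y^n$ for large $n$. By (8), $\dot V_{ij}=-\lambda_{ij}\xi_{ij}D\le0$. The other $V$ terms between staircases vanish near $y^*$. Hence $\dot E_0\le0$ at $y^n$, and criticality forces $\sum\dot Q_{ij}\ge0$. Letting $n\to\infty$ gives

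$$
\sum_{A,A'}D\,\Sigma(A,A')\ge0,\qquad
\Sigma(A,A'):=\sum_{i\in A',\,j\in A}\partial_bQ(\hat b_i-\hat b_j,\ s_{ij}). \tag{15}
$$

We claim that $\Sigma(A,A')=0$ if $D\ge|A|$, and that $\Sigma(A,A')<0$ otherwise.

Write $D=m+t$, with $m\ge0$ an integer and $0\le t<1$. If $j\in A$ has level $l$ and $i\in A'$ has level $l'$, then $\hat b_i-\hat b_j=D-(l-l')$. Only pairs with $l-l'=m$ or $l-l'=m+1$ can contribute. Their bearing differences are $t$ and $t-1$. Their numbers are $n_m$ and $n_{m+1}$, where

$$
n_k:=\min\{|A'|,\ \max\{|A|-k,0\}\}.
$$

Thus $n_m\ge n_{m+1}$, and $n_m=0$ exactly when $D\ge|A|$. This proves the first part of the claim.

Now let $n_m>0$. Each term of $\Sigma$ has the form $P'(b)f(\vartheta)+P(b)f'(\vartheta)$. By (14), $\vartheta$ lies in $J:=[D-N\delta,D+N\delta]\subset(1/3,\infty)$. On $J$ we have $f'<0$ and

$$
\big|(\ln|f'|)'(\vartheta)\big|=\Big|\frac1\vartheta-\frac{4\vartheta}{1+\vartheta^2}\Big|\le3 .
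$$

Hence $\max_J|f'|\le2\min_J|f'|$. Every term with $b=t$ is negative. Match each term with $b=t-1$ to a distinct term with $b=t$. Since $P(t-1)=1-P(t)$, a matched pair has sum

$$
P'(t)[f(\vartheta)-f(\vartheta')]+P(t)f'(\vartheta)+[1-P(t)]f'(\vartheta')
\le4N\delta\max_J|f'|-\min_J|f'|<0 .
$$

This proves the claim.

By (15), every pair of staircases must satisfy $\beta_{A'}-\beta_A\ge|A|$. Sum this over consecutive staircases. The top of the last staircase is then at least $\sum_A|A|-1=N-1$ beyond the bottom of the first. This contradicts $L<N-1$. ∎

**Lemma 4.** *For all large $n$, the point $y^n$ is itself equiangular.*

*Proof.* By Lemma 3, we can number the vessels cyclically so that $b_{i+1,i}=1$ at $y^*$. Each staircase is a block of consecutive vessels. Call the pair $(i,i+1)$ a *step* if it is a link of $y^*$, and a *junction* otherwise. At a junction, vessel $i+1$ is a bottom, so $s_{i+1,i}<\delta$. There is at least one junction.

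At $y^*$, each junction has $\xi_{i+1,i}\ge1-\delta>a$, so its $V$ term vanishes nearby. Nonconsecutive pairs have $|b_{ij}|\ge2$, so all their terms vanish nearby. Let $\Delta_i:=b_{i+1,i}$ at $y^n$. Then $\Delta_i\to1$ and $\sum_i\Delta_i=N$. The bearing equations at $y^n$ say that

$$
F:=-\partial_b(V+\varepsilon_nQ)(\Delta_i,\ s_{i+1,i})
$$

does not depend on $i$. Since $Q$ is smooth and vanishes for $b\ge1$, there is $C_1>0$, independent of $n$, such that

$$
|\partial_bQ(\Delta_i,s_{i+1,i})|\le C_1\max\{1-\Delta_i,0\}.
$$

At a junction, both $\Delta_i$ and $\Delta_i-s_{i+1,i}$ are positive. Hence

$$
0\le F\le C_1\varepsilon_n\max\{1-\Delta_i,0\},\qquad F>0\iff\Delta_i<1. \tag{16}
$$

At a step, $\sigma(s_{i+1,i})=1$ for large $n$, so (8) gives

$$
F=\lambda_{i+1,i}(\Delta_i-1)-\varepsilon_n\partial_bQ .
$$

Choose $c_1>0$ such that $\lambda_{i+1,i}\ge c_1$ on all steps for large $n$. Take $n$ so large that $NC_1\varepsilon_n<c_1$. A step with $\Delta_i<1$ would give $F<0$, contrary to (16). Every step therefore satisfies $0\le\Delta_i-1\le F/c_1$.

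If $F>0$, then every junction has $\Delta_i-1\le-F/(C_1\varepsilon_n)$, and so

$$
0=\sum_i(\Delta_i-1)\le\frac{NF}{c_1}-\frac{F}{C_1\varepsilon_n}<0 .
$$

Hence $F=0$. Then $\Delta_i\ge1$ for all $i$, which forces $\Delta_i=1$ for all $i$. ∎

*Proof of Theorem 1.* Suppose that non-equiangular critical points exist for a sequence $\varepsilon_n\downarrow0$. By Lemma 1 they have a convergent subsequence in $K$, which contradicts Lemma 4. So all critical points are equiangular when $\varepsilon$ is small.

At an equiangular point, every $Q_{ij}$ vanishes together with all its derivatives. Each point of $Z$ is therefore critical for $E_0$. Lemma 2 and (10) complete (a).

There are finitely many choices of a cyclic order and a set of steps. For each choice, the radii form a critical point of

$$
\sum_iW(\rho_i)+\gamma\sum_{\text{steps}}\phi(-\ln s_{i+1,i}).
$$

This function is strictly convex on its convex domain, so the radii are unique. Thus $Z$ consists of finitely many rotation orbits. The gradient bound follows from Lemma 1 and the compactness of $K\setminus Z_\eta$. This proves (b).

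All terms of $E$ vanish on $\mathcal R$. Conversely, $E=0$ forces $\rho_i=\rho_o$ and $|b_{ij}|\ge1$ for all $i\ne j$, which describes $\mathcal R$. A critical point without steps has $W'(\rho_i)=0$ for all $i$, so it lies in $\mathcal R$. Otherwise, let $i$ be the top of a staircase with at least two members. By (8), $\partial^2E/\partial b_i^2=-\lambda_{i,i-1}<0$. This proves (c). ∎

### C. Asymptotically Surrounding Control

From now on, $\varepsilon\in(0,\varepsilon_0]$ is fixed. A perturbed trajectory may approach a saddle and later leave it. The next lemma bounds these excursions.

**Lemma 5.** *For every $\eta,c>0$ there is $\eta'>0$ with the following property. Let $y:[0,\infty)\to X$ be Lipschitz with constant $2\sqrt N\bar u$. Suppose that, almost everywhere,*

$$
\dot E\le-c\ \text{ when }y\notin Z_{\eta/2},\qquad \dot E\le0\ \text{ when }y\notin Z_{\eta'}. \tag{17}
$$

*Then $\{t:y(t)\notin Z_\eta\}$ is bounded and has measure at most $3E(y(0))/c$.*

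*Proof.* By Theorem 1, the number $M$ of critical values is finite. Put $t_0:=\eta/(4\sqrt N\bar u)$ and $\beta:=ct_0/(4M)$. Choose $\eta'$ so that $Z_{\eta'}\subset X$ and, at each point of $Z_{\eta'}$, the value of $E$ differs from some critical value by less than $\beta$.

Let $\Theta(r)$ be the measure of the set of points in $[0,r]$ at distance at least $\beta$ from all critical values. The function $\Theta$ is nondecreasing and Lipschitz. The function $\Theta(E(y(t)))$ is locally constant while $y\in Z_{\eta'}$. By (17), it is therefore nonincreasing on $[0,\infty)$.

Consider the maximal time intervals on which $\operatorname{dist}(y,Z)>\eta/2$ and which contain a time with $\operatorname{dist}(y,Z)\ge\eta$. Each is bounded, since $E\ge0$. An interval containing $t=0$ has length at most $E(y(0))/c$.

Any other interval starts at distance $\eta/2$, so its length $t_1$ is at least $t_0$. During it, $E$ falls by at least $ct_1$, and $\Theta(E)$ falls by at least $ct_1-2M\beta\ge ct_1/2$. These intervals thus have total length at most $2E(y(0))/c$, and there are finitely many of them. ∎

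**Theorem 2.** *Consider (2) and (6) under Assumptions 1 and 2, with any $\kappa>0$.*

*(a) For every $y(0)\in X$, the solution exists and remains in $X$ for all $t\ge0$.*

*(b) If $e_i(t)\to0$ for all $i$, then $\operatorname{dist}(y(t),Z)\to0$ for every $y(0)\in X$. In particular, the target is asymptotically equiangularly surrounded.*

*(c) If $e\equiv0$, then $\mathcal R$ is asymptotically stable, and the target is asymptotically equally surrounded for almost every $y(0)\in X$.*

*Proof.* The inequality $r^2/\sqrt{1+r^2}\ge r-1$ for $r\ge0$ gives

$$
\dot E\le-(\bar u-\nu)\|\nabla E\|+N\bar u/\kappa. \tag{18}
$$

Thus $E$ stays bounded on bounded time intervals. Its sublevel sets are compact in $X$, which proves (a).

For (b), put $G:=\max_i\|g_i\|$. Then

$$
\dot E\le-G\Big(\frac{\bar u\kappa G}{\sqrt{1+\kappa^2G^2}}-\sum_i\|e_i\|\Big).
$$

By Theorem 1(b), $G$ has a positive lower bound outside each neighborhood of $Z$. Given $\eta>0$, the first inequality in (17) therefore holds for some $c>0$ and all large $t$. For the corresponding $\eta'$, the second also holds for all large $t$. Lemma 5, applied from a late time, shows that $y(t)$ eventually stays in $Z_\eta$. Theorem 1(a) and the continuity of $\Gamma$ complete (b).

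For (c), $E$ is nonincreasing, its zero set is $\mathcal R$, and zero is an isolated critical value. With (b), this gives asymptotic stability.

Rotations act freely on $X$, so the flow descends to the quotient manifold. There $Z$ is finite, and every trajectory converges to one of its points. The linearization of (6) at a critical point is $-\bar u\kappa\nabla^2E$, with the rotation direction in its kernel. By Theorem 1(c), the quotient linearization has a positive eigenvalue at each equilibrium outside $\mathcal R$.

We use the center-stable manifold theorem [20, Theorem III.7] in the following form. If a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits stay sufficiently near it lie in a $C^1$ submanifold of positive codimension. Apply this to the time-one map. The states converging to such an equilibrium lie in countably many preimages of that submanifold, and so form a null set. ∎

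**Theorem 3.** *Let Assumption 1 hold, and fix $\nu<\bar u$ and $\eta>0$. There are $\kappa_0$ and $C$ such that, for every $\kappa\ge\kappa_0$, every $y(0)\in X$ and every perturbation with $\|e_i(t)\|\le\nu$, the solution of (2) and (6) remains safe, and the set*

$$
\{t\ge0:\ \Gamma(y(t))\ge\alpha+\eta\ \text{ or }\ \operatorname{dist}(y(t),Z)\ge\eta\}
$$

*is bounded and has measure at most $C\,E(y(0))$.*

*Proof.* Choose $\eta_1\in(0,\eta]$ such that $Z_{\eta_1}\subset X$ and $\Gamma<\alpha+\eta$ on $Z_{\eta_1}$. Put

$$
c:=\tfrac12(\bar u-\nu)\inf_{X\setminus Z_{\eta_1/2}}\|\nabla E\|,
$$

and let $\eta'$ be given by Lemma 5 for $\eta_1$ and $c$. Take $\kappa_0$ so large that

$$
N\bar u/\kappa_0\le\min\Big\{c,\ (\bar u-\nu)\inf_{X\setminus Z_{\eta'}}\|\nabla E\|\Big\}.
$$

Then (18) implies (17), with $\eta_1$ in place of $\eta$. Lemma 5 gives the assertion with $C=3/c$. Safety follows from Theorem 2(a). ∎

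**Remark 3.** If $b_*\le1/4$, then $a=3/4$ and $h=4\mu$ are admissible in (4). Since $\mu$ can be taken close to $d$, every trajectory in Theorem 2(b) then has asymptotic radial error $O(Nd)$. For small vessels, even the exceptional trajectories of Theorem 2(c) end near the regular polygon.

### D. Limits of Continuous Control

Theorem 3 bounds the total duration of violations but not the time of the last one. Theorem 2(c) excludes a null set, and the protocol distinguishes clockwise from counterclockwise. Each of these features is necessary in the following sense.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) There is a compact set $Y\subset X$ with the following property. For every continuous $\Phi:[0,\infty)\times X\to X$ with $\Phi(0,y)=y$, and every $t\ge0$, there is $y\in Y$ such that all vessels of $\Phi(t,y)$ lie on one ray from the target.*

*In (b) and (c), let $u$ be any locally Lipschitz feedback on $X$ whose unperturbed solutions remain in $X$ for all $t\ge0$.*

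*(b) The set $\mathcal R$ cannot be both stable and attractive from every point of $X$.*

*(c) Suppose that $u$ commutes with reflection in a line through the target. For every $\nu>0$, there is a nonempty open set of initial states from each of which some perturbation, bounded by $\nu$ and supported in $[0,1]$, leaves all vessels on one ray for all $t\ge1$.*

*Proof.* For (a), we use the standard torus of nested orbits in a configuration space; see, e.g., [19]. Identify the plane with $\mathbb C$, and let $\mathbb T$ be the unit circle. Define the continuous map $H:X\to\mathbb T^{N-1}$ by

$$
H_j(y):=\frac{y_{j+1}/y_j-1}{|y_{j+1}/y_j-1|}.
$$

For $\omega\in\mathbb T^{N-1}$, define $\iota(\omega)$ by $y_1=R$ and $y_{j+1}=y_j(1+r^j\omega_j)$. For $l>j$ we have $y_l/y_j=1+r^j\omega_j+O(r^{j+1})$, uniformly in $\omega$. For small $r>0$, the points are therefore nonzero and distinct. For large $R$, the compact set $Y:=\iota(\mathbb T^{N-1})$ lies in $X$.

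The map $H\circ\iota$ is the identity. Hence $\omega\mapsto H(\Phi(t,\iota(\omega)))$ has degree one and takes the value $(1,\dots,1)$. At that configuration every ratio $y_{j+1}/y_j$ is real and positive, which proves (a).

For (b), suppose that $\mathcal R$ is stable and globally attractive. By stability, it has an open neighborhood $U$ whose trajectories always satisfy $\Gamma<2\pi$. By attraction and continuity, each point of $Y$ has a neighborhood that the flow carries into $U$ at some time. A finite subcover gives one time at which $\Gamma<2\pi$ for all initial states in $Y$. This contradicts (a).

For (c), let $y^*(t)$ be an unperturbed solution that starts on one ray of the reflection line. It stays on the line by uniqueness, and on that ray by safety. For $y(0)$ near $y^*(0)$, the curve

$$
y(t):=y^*(t)+\max\{1-t,0\}\,[y(0)-y^*(0)]
$$

lies in $X$. It solves (2) with $e:=\dot y-u(y)$. This perturbation vanishes after $t=1$ and tends uniformly to zero as $y(0)\to y^*(0)$. ∎

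Part (a) covers centralized, labeled, time-varying and dynamic controllers, as long as their trajectories depend continuously on the initial configuration.

## V. Trajectory Regulation

We now solve step (ii). The regulator in [1] needs the sway speed to stay below the commanded speed, which can fail as the command tends to zero. We instead combine the hand position of [21] with a velocity look-ahead. A different velocity-dependent reference point is used in [22].

For constants $\ell,T>0$, define

$$
p_i:=S(\psi_i)\begin{bmatrix}w_i\\ v_i+\ell r_i\end{bmatrix},\qquad
z_i:=x_i+\ell\begin{bmatrix}\cos\psi_i\\ \sin\psi_i\end{bmatrix}+Tp_i. \tag{19}
$$

Neighbors are assumed to measure or exchange these points. Let $u_i$ be given by (6) with $y_i=z_i-x_o$, and put $[m_{i,1},m_{i,2}]^{\mathsf T}:=S(\psi_i)^{\mathsf T}(u_i-p_i)/T$. The actuator inputs are

$$
\begin{aligned}
\tau_{i,1}&=\big[m_{i,1}+r_i(v_i+\ell r_i)-k_1w_i-k_2v_ir_i\big]/k_3,\\
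\tau_{i,2}&=\big[m_{i,2}-(1+k_7)w_ir_i-k_6v_i-\ell k_4r_i\big]/(\ell k_5).
\end{aligned}\tag{20}
$$

**Theorem 5.** *Consider (1) and (20) under Assumption 1. Suppose that $y(0)\in X$, $\|p_i(0)\|\le\bar u$ and $\|\zeta_i-\dot x_o\|\le\nu<\bar u$. Then the solution exists for all $t\ge0$, the signals $w_i,v_i,r_i,\tau_{i,1},\tau_{i,2}$ are bounded, and*

$$
\|z_i-x_i\|\le\ell+T\bar u .
$$

*Moreover, $y$ satisfies (2) exactly with $e_i=\zeta_i-\dot x_o$. Hence Theorems 2 and 3 apply to the points $z_i$.*

*Proof.* We drop the index $i$. Differentiating (19) and substituting (20) gives

$$
\dot p=S(\psi)\begin{bmatrix}\dot w-r(v+\ell r)\\ \dot v+\ell\dot r+rw\end{bmatrix}
=S(\psi)\begin{bmatrix}m_1\\ m_2\end{bmatrix}=\frac{u-p}{T}.
$$

Therefore $\dot z=p+\zeta+T\dot p=u+\zeta$, which is (2). Since $\|u\|\le\bar u$, the ball $\|p\|\le\bar u$ is invariant. This gives the offset bound. It also bounds $w$, $v+\ell r$, $m_1$ and $m_2$.

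Let $\chi:=v+k_7(v+\ell r)$. The terms in $wr$ cancel in its derivative:

$$
\dot\chi=k_6v+k_7m_2=k_6\chi-k_6k_7(v+\ell r)+k_7m_2 .
$$

Since $k_6<0$, the variable $\chi$ is bounded. Hence $v$, $r$ and the inputs (20) are bounded. These bounds and Theorem 2(a) exclude a finite escape time. ∎

**Remark 4.** With $\ell_1:=\ell+T\bar u$, the vessel positions stay more than $d-2\ell_1$ from each other and more than $\rho_c-\ell_1$ from the target. The offset $\ell_1$ can be made arbitrarily small, at the cost of larger inputs. Theorem 5 takes (1) as valid at all speeds, including astern, and does not impose a prescribed actuator limit.

## VI. Conclusions

We have constructed a smooth, memoryless, label-free protocol that equalizes the bearings around a target from every safe configuration, provided that the desired polygon is safe and the perturbations are bounded below the speed limit and vanish. With a large gain, it achieves any prescribed angular accuracy under persistent perturbations with the same bound. The topological obstruction excludes a uniform deadline and global stabilization of the polygon, but it does not exclude global surrounding.

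The design uses the team size and requires every vessel to know its position relative to the target. The constants $\varepsilon_0$, $\kappa_0$ and $C$ come from compactness arguments, and we have not estimated them. Practical gain bounds and experimental validation remain to be developed.

## References

[1] B. Liu, Z. Chen, H.-T. Zhang, X. Wang, T. Geng, H. Su, and J. Zhao, "Collective dynamics and control for multiple unmanned surface vessels," arXiv:1905.01215, 2019.

[2] F. Chen, W. Ren, and Y. Cao, "Surrounding control in cooperative agent networks," *Syst. Control Lett.*, vol. 59, 2010.

[3] Z. Chen, "A cooperative target-fencing protocol of multiple vehicles," *Automatica*, vol. 107, 2019.

[4] L. Kou, Z. Chen, and J. Xiang, "Cooperative fencing control of multiple vehicles for a moving target with an unknown velocity," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] B.-B. Hu, H.-T. Zhang, and Y. Shi, "Cooperative label-free moving target fencing for second-order multi-agent systems with rigid formation," *Automatica*, 2023; arXiv:2311.00978.

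[6] B.-B. Hu, Y. Zhou, H. Wei, Y. Wang, and C. Lv, "Ordering-flexible multi-robot coordination for moving target convoying using long-term task execution," *Automatica*, 2024; arXiv:2401.06439.

[7] C. Wang, G. Xie, and M. Cao, "Forming circle formations of anonymous mobile agents with order preservation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[8] C. Wang and G. Xie, "Limit-cycle-based decoupled design of circle formation control with collision avoidance for anonymous agents in a plane," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] A. Franchi, P. Stegagno, and G. Oriolo, "Decentralized multi-robot encirclement of a 3D target with guaranteed collision avoidance," *Auton. Robots*, vol. 40, 2016.

[10] D. Sui and M. Deghat, "Communication-free bearing-only distributed target localization and circumnavigation by multiple agents," arXiv:2312.03201.

[11] A. S. Matveev and K. S. Ovchinnikov, "Distributed communication-free control of multiple robots for circumnavigation of a speedy unpredictably maneuvering target," in *Proc. Eur. Control Conf.*, 2018.

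[12] D. Patra, P. Surve, A. R. Hota, and S. D. Bopardikar, "Encirclement guaranteed finite-time capture against unknown evader strategies," arXiv:2603.15278.

[13] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026.

[14] N. Ryzhov Rando, J. Hinojosa Hidalgo, J. Bautista Villar, and H. García de Marina, "Path following for formations: Guiding vector fields in relative coordinates," arXiv:2612.40231.

[15] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[16] D. E. Ochoa and J. I. Poveda, "Model-free optimization on smooth compact manifolds: Overcoming topological obstructions using zeroth-order hybrid dynamics," arXiv:2212.03321.

[17] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*. Seoul National University, 1996.

[18] R. Fox and L. Neuwirth, "The braid groups," *Math. Scand.*, vol. 10, 1962.

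[19] H. Alpert, M. Kahle, and R. MacPherson, "Configuration spaces of disks in an infinite strip," *J. Appl. Comput. Topol.*, vol. 5, 2021.

[20] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[21] C. Paliotta, E. Lefeber, K. Y. Pettersen, et al., "Trajectory tracking and path following for underactuated marine vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 27, 2019.

[22] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620.
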